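# A Tight Lower Bound for Liftable Reductions from Maximum Weight Matching to Maximum Cardinality Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum weight matching in a graph with integer weights at most $N$ can be found with $N$ successive calls to a maximum cardinality matching algorithm. Pettie [1] asked whether a similar reduction can do better, and whether weighted *perfect* matching has an efficient reduction of this kind. We study both questions for *liftable* reductions. Roughly, these are errorless reductions that treat a graph and its covering graphs alike until the cardinality matching algorithm tells them apart. The class contains Pettie's reduction and allows gadgets and free calls to weighted bipartite matching. It excludes global operations such as counting connected components.

We show that if $N$ is fixed and the instances are at most $n^{o(1)}$ times larger than the input, then a liftable reduction on general $n$-vertex graphs needs all $N$ adaptive rounds. On bipartite graphs one round suffices. It follows that no gadget construction of this size that commutes with covers can lower the maximum weight from $N$ to $N-1$. We also show that liftable reductions with polylogarithmic blowup need $\Omega(\log\log n)$ rounds for perfect matching with weights 0 and 1.

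*Keywords:* Graph algorithms, maximum matching, lower bounds, covering graphs

## 1. Introduction

Let $G$ be a graph with $m$ edges, at most $n$ vertices, and integer edge weights between 0 and $N$. Write $\mu(G)$ for the weight of a maximum weight matching (MWM). We consider reductions that compute $\mu(G)$ with an oracle for maximum cardinality matching (MCM). Independent calls can be merged into one call on a disjoint union, so there are two parameters of interest. One is the number of adaptive *rounds*. The other is the *blowup*, the factor by which an oracle instance may exceed the input in size. The known exact reductions achieve the following.

$$
(\text{rounds},\ \text{blowup})=
\begin{cases}
(N,\ 1) & \text{bipartite graphs [2]}\\
(1,\ N) & \text{bipartite graphs, by unfolding [2]}\\
(N,\ 1) & \text{general graphs [1, 3]}
\end{cases}
$$

Pettie's reduction [1] is a reformulation of algorithms of Gabow [4, 5]. The *unfolding* of Kao, Lam, Sung, and Ting [2] replaces each vertex $u$ by copies $u^1,\dots,u^N$ and each edge $uv$ by the edges $u^iv^{w(uv)+1-i}$, $1\le i\le w(uv)$. It fails on general graphs, already on a triangle with weights 2.

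The factor $N$ now matters mainly on general graphs. Bipartite MWM with polynomially bounded weights takes almost linear time [6], whereas the scaling algorithm of Duan, Pettie, and Su [7] for general graphs takes $O(m\sqrt n\log(nN))$ time. A recent preprint [8] reports almost linear time for general MCM.

Much recent work concerns *approximate* reductions [9–13]. The closest negative results we know are due to Bernstein et al. [10] and Chen [12], who bound the width of the weight classes needed by approximate reductions that split the edges by weight. We know of no published lower bound on the number of rounds of an exact reduction.

*New Results.* Without some restriction a reduction could simply ignore the oracle. Our restriction, stated as Property 2.5, is that an execution on $G$ can be copied to a covering graph of $G$, provided the cover leaves intact the short cycles of $G$ and the blossoms exposed by the oracle. We call a reduction $k$-*liftable* if it has this property and blowup at most $k$, where "short" means of length at most $\log_2 k$ and $k\ge4$. It need not maintain dual variables or query tight subgraphs, and its running time is unrestricted. For an absolute constant $C$ we prove the following.

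1. If $n\ge k^{C^N}$ then every correct $k$-liftable reduction from MWM needs $N$ rounds (Theorem 4.2). The reduction of [1] is liftable, so this bound is exact.
2. No gadget construction of blowup $k$ that commutes with covers reduces weights at most $N$ to weights at most $N-1$. It fails on inputs with at most $k^{C^N}$ vertices (Theorem 4.3). Thus the maximum weight defines a strict hierarchy under such constructions, whereas on bipartite graphs unfolding collapses it.
3. For maximum weight perfect matching (MWPM) with weights in $\{0,1\}$, every correct $k$-liftable reduction needs $\lfloor\log_C\log_k n\rfloor$ rounds (Theorem 4.4).

These results bound the rounds of a restricted class of reductions. They are not lower bounds on running time.

The use of covers in impossibility proofs goes back to Angluin [14], and Linial and Rozenman [15] studied perfect matchings in random covers. Our Barrier Selection step adapts the theory of packing edges and factor-critical subgraphs of Cornuéjols, Hartvigsen, and Pulleyblank [16]. Lemma 2.4 is a standard argument; see Margulis [17] and Bou-Rabee [18].

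## 2. Preliminaries

### 2.1. Matchings and Barriers

Inputs are simple graphs. Other graphs may have loops and parallel edges. The *size* $|H|$ of a graph is its number of vertices plus edges, and $\mathrm{def}(H)$ is the number of vertices left free by an MCM. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Let $D(H)$ be the subgraph induced by the vertices that are free in some MCM, and let $A(H)$ be the set of their neighbors outside $D(H)$.

**Theorem 2.1** (Gallai–Edmonds; see [19, Theorem 3.2.1]). *The components of $D(H)$ are factor-critical, and the other components of $H-A(H)$ have perfect matchings. Every MCM matches $A(H)$ into distinct components of $D(H)$. The number of components of $D(H)$ is $|A(H)|+\mathrm{def}(H)$.*

Call a graph *tame* if each component is factor-critical or has a perfect matching. In this paper a *barrier* is a set $S$ such that $H-S$ is tame and $S$ can be matched into distinct odd components of $H-S$. In that case $\mathrm{def}(H)$ is the number of odd components minus $|S|$, and every matching leaves at least that many vertices free inside the odd components. Hence

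$$\text{every component of } D(H) \text{ lies in an odd component of } H-S. \tag{1}$$

A $T$-*join* is a set of edges whose set of odd-degree vertices is $T$. A connected graph has a $T$-join whenever $|T|$ is even.

### 2.2. Covers

A *cover* $\tilde G$ of $G$ of *degree* $d$ replaces each vertex by a *fiber* of $d$ vertices. It replaces each edge $uv$ by $d$ edges of the same weight, forming a bijection from the fiber of $u$ to the fiber of $v$. The *lift* of a subgraph or matching is its preimage. A walk has one lift from each vertex over its starting point. A subgraph *splits* if its lift consists of $d$ disjoint copies of it, that is, if all lifts of its closed walks are closed.

A cover is *regular* if some group of automorphisms of $\tilde G$ has the fibers as its orbits. We build regular covers from *voltages*. Given a finite group $Q$, assign $\rho(e)\in Q$ to each oriented edge $e=uv$, with $\rho(e^{-1})=\rho(e)^{-1}$, and join $(u,g)$ to $(v,g\rho(e))$ for all $g\in Q$. Then $Q$ acts by left multiplication. Over a connected subgraph $K$, every component of the lift has degree equal to the order of the group of voltages of closed walks in $K$ at a fixed vertex. In particular, this degree is a multiple of the order of the voltage of any closed walk in $K$.

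**Lemma 2.2.** *If $D(H)$ splits in a cover $\tilde H$, then MCMs of $H$ lift to MCMs of $\tilde H$, and $D(\tilde H)$ and $A(\tilde H)$ are the lifts of $D(H)$ and $A(H)$.*

*Proof.* The lift of $A(H)$ is a barrier whose odd components are the copies of the components of $D(H)$. So $\mathrm{def}(\tilde H)=d\cdot\mathrm{def}(H)$ and lifted MCMs are maximum. Thus $D(\tilde H)$ contains the lift of $D(H)$, and (1) gives the reverse inclusion. Taking neighbors gives the claim for $A$. ∎

**Lemma 2.3.** *Let $\tilde L$ be a regular cover of $L$ of degree $d$. If $\mathrm{def}(\tilde L-Z)<d$ for every fiber $Z$, then $\tilde L$ is tame. In particular, regular covers of tame graphs are tame.*

*Proof.* The set $A(\tilde L)$ is invariant under automorphisms, so it is a union of fibers. If it contained a fiber $Z$, Theorem 2.1 would give $\mathrm{def}(\tilde L-Z)\ge\mathrm{def}(\tilde L)+d$. So it is empty and $\tilde L$ is tame.

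For the last claim, consider each component of $L$ separately. A perfect matching lifts to a perfect matching. For a factor-critical component the hypothesis holds with deficiency zero. ∎

**Lemma 2.4.** *Let $\Gamma$ be a free group with a given basis. Consider a list of nontrivial elements of total length at most $\Lambda$, where $\Lambda\ge2$. There are a prime $3<q\le\Lambda^{O(1)}$ and a homomorphism $\rho:\Gamma\to \mathrm{SL}_2(\mathbb F_q)$ that sends no listed element to $1$ and sends each basis element to an element of order $1$ or $q$.*

*Proof.* The matrices $a=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group [20]. Hence so do the matrices $b^tab^{-t}$, $1\le t\le\Lambda$, whose entries are $O(\Lambda^2)$. Send the basis elements occurring in the list to distinct matrices of this form, and send the others to the identity.

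The image of a listed word of length $\ell$ differs from the identity in some entry, by an integer of absolute value at most $\Lambda^{O(\ell)}$. The product of these nonzero integers has $O(\Lambda\log\Lambda)$ prime divisors. Reduce modulo the least prime $q>3$ that is not among them, and note that $a^q\equiv1 \pmod q$. ∎

### 2.3. Liftable Reductions

A *projection* $\varphi:J\to G$ maps vertices to vertices. It maps each edge $uv$ either to an edge joining $\varphi(u)$ and $\varphi(v)$ or to the vertex $\varphi(u)=\varphi(v)$. A *query* over $G$ consists of a graph $J$, a projection $J\to G$, and a forest $F\subseteq E(J)$. The oracle returns an arbitrary MCM of $H=J/F$, and we usually refer to the query as $H$. Thus the reduction may place any gadgets on the vertices and edges of $G$ and then take a minor.

For an induced subgraph $K$ of $H$, let $J_K$ be the subgraph of $J$ induced by the vertices contracted into $K$. The *footprint* of $K$ is the subgraph of $G$ induced by $\varphi(V(J_K))$.

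A cover $\tilde G$ determines a cover $\tilde J$. The fiber of $u$ is a copy of the fiber of $\varphi(u)$. An edge of $J$ uses the bijection of its image, or the identity if its image is a vertex. Forests always split, so the *lifted query* $\tilde H=\tilde J/\tilde F$ is a cover of $H$. The components over $K$ correspond to those over $J_K$ and have the same degrees. If $\tilde G$ is given by voltages, then $J$ inherits them and $\tilde H$ is regular.

An *execution* of a reduction is a sequence of rounds, each consisting of a query and its answer, followed by an output number. The reduction may depend on $n$ and $N$, and it may make arbitrary choices. It is *correct* if every execution on every input with at most $n$ vertices outputs $\mu(G)$. Asking only for the weight makes a lower bound stronger. The lift of an output to a cover of degree $d$ is $d$ times that output.

Fix $k\ge4$. A cover of $G$ is *faithful* to a sequence of rounds if

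- (i) all lifts of closed walks of length at most $\log_2k$ are closed, and
- (ii) for each query $H$ in the sequence, the footprint of every component of $D(H)$ splits.

By (ii) and Lemma 2.2, the lifted answers are then legal answers to the lifted queries. A reduction is $k$-*liftable* if it has the following property.

**Property 2.5.**

1. *Blowup.* Every query on input $G$ has $|J|\le k|G|$.
2. *Lifting.* Suppose an execution on $G$ begins with $t\ge0$ rounds and then makes some move, either a query or an output. Let $\tilde G$ be a cover with at most $n$ vertices that is faithful to those rounds. Then some execution on $\tilde G$ begins with the lifts of those rounds and then makes the lift of that move.

Many operations are compatible with the lifting condition and may be used without limit. They include substituting fixed gadgets, running a deterministic algorithm in an anonymous network [14], and computing distances from a marked set of vertices. They also include taking an arbitrary optimal solution to a weighted *bipartite* matching problem on a graph projecting to $G$, because primal and dual solutions both lift.

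The condition does not in general allow counting the components of a subgraph, choosing a spanning tree of an arbitrary subgraph, or relying on globally unique vertex names. Reductions that err with small probability are not covered either.

**Lemma 2.6.** *The $N$-round reduction of [1], with ties broken arbitrarily, is $k$-liftable for every $k\ge4$. It has blowup 1, and its executions lift to all covers satisfying (ii).*

*Proof.* The reduction maintains a matching $M$, a nested set $\Omega$ of blossoms, and duals $y,z$. An edge $uv$ is tight if its weight equals $y(u)+y(v)$ plus the $z$-values of the blossoms containing both ends. Each iteration queries $H=G_{\rm tight}/\Omega$. Here $J=G_{\rm tight}$, and $F$ consists of spanning trees of the root blossoms.

After the query, the reduction augments $M$ along the augmenting paths in its symmetric difference with the answer. It forms blossoms inside the components of $D(H)$, changes the duals by fixed amounts on $D(H)$ and $A(H)$, and dissolves root blossoms with zero $z$-value.

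Suppose inductively that $G[B]$ splits for each $B\in\Omega$, and that the state on $\tilde G$ consists of the lift of $M$, the copies of the blossoms, and the same duals. A lifted edge lies in a copy of $B$ exactly when its image lies in $B$. So tight edges lift to tight edges, other edges do not, and the query on $\tilde G$ can be taken to be $\tilde H$.

Augmenting paths lift to augmenting paths, and the other components of the symmetric difference produce none. New blossoms split by (ii). The dual changes, and therefore the dissolutions, agree by Lemma 2.2. ∎

## 3. A Family of Hard Instances

Our instances combine a fixed *template* with a variable *frame*.

*Frames.* A frame $X$ is a finite set of *sites* with permutations $\pi_1,\dots,\pi_N$. We view it as a graph with an arc of *color* $j$ from each site $p$ to $\pi_j(p)$. Walks may traverse arcs in either direction. All our frames will be simple graphs, and a cover of a frame is again a frame.

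A $j$-*cell* is a component of the subgraph formed by the arcs of color at most $j$. Thus the 0-cells are the sites. The $j$-*winding* of a walk is its number of forward steps of color $j$ minus its number of backward steps of color $j$. Every 0-cell is *charged*. For $j\ge1$, a $j$-cell is

- *twisted* if it contains a closed walk whose $j$-winding is not divisible by 3,
- *live* if it contains an odd number of charged $(j-1)$-cells, and
- *charged* if it is both live and twisted.

*The Template.* Each node of the template has a *height* $h$ and a *level*, and some edges have a *rank*. An edge $uv$ of rank $j$ will have $h(u)=N-j$ and $h(v)=N-j-1$. Begin with one edge of rank $N-1$, whose ends have heights 1 and 0 and level $N$. For $j=N-1,\dots,1$ and each edge $uv$ of rank $j$, keep $uv$ and add

- nodes $r_0,r_1,r_2$ of height $h(u)+1$ and nodes $x,x'$ of height $h(u)$, all of level $j$,
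- the nine edges between $\{r_0,r_1,r_2\}$ and $\{x,x',u\}$, each of rank $j-1$, and
- the unranked edges $xv$ and $x'v$.

Heights range from 0 to $N$, and every edge joins consecutive heights. Exactly one node has height 0, and every other node has a lower neighbor. Let $\kappa(v)$ be the least integer that is at least $\deg(v)+2N$ and has the same parity as the number of rank-0 edges at $v$.

*The Graph.* For each node $v$ and site $p$, the graph $G(X)$ has a clique $[v,p]$ of $\kappa(v)$ vertices of height $h(v)$. We join the following pairs of cliques completely.

1. $[u,p]$ and $[v,p]$, for every template edge $uv$.
2. $[v,p]$ and $[v,\pi_j(p)]$, for every $j$ up to the level of $v$, with one exception. If $v=r_a$ and $j$ equals its level, we instead join $[r_a,p]$ to $[r_{a+1},\pi_j(p)]$, with indices taken modulo 3 within the same triple.

The weight of an edge is the smaller of the heights of its ends. Edges of weight zero are kept for convenience, and deleting them from the input would not affect the lower bound.

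The graph $G(X)$ has size $2^{O(N)}|X|$ and projects to $X$. A cover $\tilde X$ of $X$ determines the cover $G(\tilde X)$ of $G(X)$.

For a cell $c$, let $\gamma(c)$ be 0 if $c$ is not live, 2 if it is charged, and 3 if it is live but not twisted.

**Lemma 3.1.** *Let $h(X)$ be the total height of the vertices of $G(X)$, and let $\lambda(X)$ be the number of live $N$-cells. Then*

$$2\mu(G(X))=h(X)-\sum_{j=1}^{N-1}9^{N-1-j}\sum_{j\text{-cells }c}\gamma(c)\;-\;\lambda(X).$$

*Proof.* A *blob* is a component of the subgraph formed by the edges whose ends have equal height. Let $B$ be the simple graph obtained by contracting the blobs, and let $T$ be the set of blobs with an odd number of vertices. By the choice of $\kappa$, the set $T$ is the sum modulo 2 of the pairs of blobs containing $[u,p]$ and $[v,p]$, over all rank-0 edges $uv$ and all sites $p$. So each component of $B$ meets $T$ evenly. Each component also has exactly one blob of height 0.

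Let $\tau$ be the minimum size of a $T$-join in $B$. We first show that $2\mu(G(X))=h(X)-\tau$. Every matching $M$ satisfies

$$h(X)-2w(M)=\sum_{ab\in M}|h(a)-h(b)|+\sum_{a\text{ free}}h(a). \tag{2}$$

Take the edges of $M$ between different blobs. For each free vertex $a$, add a descending path of length $h(a)$ in $B$ starting at its blob. The sum modulo 2 has the degree parity of a $T$-join at every blob of positive height, and hence at every blob. So (2) is at least $\tau$.

Conversely, take a minimum $T$-join and represent each of its edges by a joined pair of cliques. Within each blob, add distinct joined pairs so that every clique lies in an odd number of chosen pairs exactly when its size is odd. This is possible because the blob is connected and has an even number of cliques to correct. A clique $[v,p]$ is joined to at most $\kappa(v)$ others, so the chosen pairs can be realized by disjoint edges. Each clique has an even number of vertices left, and we match them to one another. For this matching (2) equals $\tau$.

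We compute $\tau$ by removing one level at a time. Let $B_j$ be the subgraph of $B$ on the blobs of level greater than $j$. For a rank-$j$ edge $uv$ and a $j$-cell $c$, let $\hat u,\hat v$ be the blobs containing the cliques of $u$ and $v$ over $c$. They are adjacent in $B_j$. Let $T_j$ be the sum modulo 2 of the pairs $\{\hat u,\hat v\}$, over all rank-$j$ edges and all charged $j$-cells. Then $(B_0,T_0)=(B,T)$.

For $1\le j<N$, the graph $B_{j-1}$ consists of $B_j$ and one *piece* for each rank-$j$ edge $uv$ and each $j$-cell $c$. The piece is attached only at $\hat u$ and $\hat v$. It has one blob for $x$ and one for $x'$. The cliques of $r_0,r_1,r_2$ form one $r$-blob if $c$ is twisted. Otherwise they form three, and over each site the three cliques lie in different blobs. Each $r$-blob is adjacent to $x,x',\hat u$, and both $x$ and $x'$ are adjacent to $\hat v$.

If $c$ is not live, the nine edges of the piece contribute nothing to $T_{j-1}$. If $c$ is live, they contribute $\hat u$ and all the new blobs of the piece. The parities at the new blobs are prescribed, so the part of a join inside the piece has one of two parity patterns at $(\hat u,\hat v)$.

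- *$c$ is not live.* Being even at both costs 0. Being odd at both costs at least 1.
- *$c$ is charged.* Being odd only at $\hat v$ costs 2, using $rx$ and $x'\hat v$. Being odd only at $\hat u$ costs at least 3, since it needs $r\hat u$ and a path from $x$ to $x'$.
- *$c$ is live but not twisted.* Being odd only at $\hat u$ costs 3, by matching the $r$-blobs to $x,x',\hat u$. Being odd only at $\hat v$ costs at least 4, since the three $r$-blobs and $\hat v$ are pairwise nonadjacent.

In each case the second pattern can be replaced by the first at no extra cost, if we also toggle the edge $\hat u\hat v$. The first pattern costs $\gamma(c)$. It leaves the demand $\{\hat u,\hat v\}$ if $c$ is charged, and no demand otherwise. What remains is the minimum $T_j$-join problem in $B_j$.

There are $9^{N-1-j}$ edges of rank $j$. Finally, $B_{N-1}$ has one isolated edge for each $N$-cell, and that edge is needed exactly when the cell is live. ∎

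An $i$-*cover* of a frame is a cover in which every $i$-cell splits. Copies of a cell inherit the properties of being twisted, live, and charged.

**Lemma 3.2.** *If $X$ has a live $N$-cell, then it has an $(N-1)$-cover $\tilde X$ of degree 2 with $\mu(G(\tilde X))=2\mu(G(X))+1$.*

*Proof.* Put voltage $1\in\mathbb Z_2$ on one arc of color $N$ in the live cell, and 0 on all other arcs. That arc lies on a cycle of $\pi_N$, so the cell lifts to a single $N$-cell, which is not live. All other $N$-cells split. Hence $\lambda(\tilde X)=2\lambda(X)-2$, while the other terms in Lemma 3.1 double. ∎

## 4. An Adversary for Liftable Reductions

The adversary keeps a live cell one level beyond the reach of the queries. In round $i$ it passes to a cover in which the odd components of the query carry no cycles above level $i$. It then untwists one $i$-cell, if necessary, to make an $(i+1)$-cell live. The main point is to choose a barrier for the query that survives this last change.

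Call a frame $i$-*ready* if it has a live $i$-cell and, for every $j\ge i$, no cycle of $\pi_j$ has length divisible by 3. An $i$-*tree* is a set of $i$-cells that forms a tree when we take as edges *all* arcs of color greater than $i$ with both ends in these cells. A query $H$ over $G(X)$ is $i$-*confined* if the footprint of each component of $D(H)$ lies over an $i$-tree.

In an $i$-cover, the subgraph induced by an $i$-tree splits into $i$-trees. Together with Lemma 2.2 this shows that

$$\text{an } i\text{-cover satisfies (ii) for any } i\text{-confined query, and the lifted query is } i\text{-confined.} \tag{3}$$

### 4.1. Eliminating One Round

**Lemma 4.1.** *Let $1\le i<N$, let $X$ be $i$-ready, and let $H=J/F$ be a query over $G(X)$ with $|X|,|J|\le s$. There is an $(i-1)$-cover of $X$ of degree $s^{O(1)}$ that is $(i+1)$-ready and over which the lifted query is $i$-confined. The exponent is an absolute constant.*

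*Proof.* We construct voltage covers $X\leftarrow X_1\leftarrow X_2\leftarrow X_3\leftarrow X_4$, with lifted queries $H_1,\dots,H_4$. Each step has degree polynomial in the current size, and we continue to write $s$ for a bound on that size. Arcs of color less than $i$ always receive the identity voltage, so every step is an $(i-1)$-cover. Arcs of color greater than $i$ are called *high*.

*Barrier Selection.* Let $\Gamma$ be the free group generated by the high arcs of $X$ and one more symbol $\alpha$. To form the *word* of a walk in $X$, read each high arc as itself and each arc of color $i$ as $\alpha$. Ignore the other arcs, and take inverses on backward steps. A walk in $J$ has the word of its projection. Call a connected induced subgraph $K$ of $H$ *flat* if every closed walk in $J_K$ has trivial word.

Each of our four steps will have the following property:

$$\text{a closed walk inside an } i\text{-cell with } i\text{-winding zero has only closed lifts.} \tag{4}$$

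This property is preserved by composition, and it implies that flat subgraphs split. To see this, consider a closed walk with trivial word. If it has no high arc, (4) applies. Otherwise some two consecutive high steps are $e$ and $e^{-1}$, and the walk between them has $i$-winding zero. By (4), deleting that walk and the two high steps does not change the endpoints of any lift. The claim follows by induction.

Let $\beta(S)$ be the number of flat factor-critical components of $H-S$. Choose $S$ to maximize $\beta(S)-|S|$ and, subject to that, to be as large as possible. By Hall's theorem, $S$ can be matched into distinct flat factor-critical components. Indeed, if some $S'\subseteq S$ were adjacent to fewer than $|S'|$ of them, then $S\setminus S'$ would have a larger value.

Let $L$ be the union of the other components of $H-S$. By the choice of $S$,

$$L-Z \text{ has at most } |Z|-1 \text{ flat factor-critical components, for } \emptyset\ne Z\subseteq V(L). \tag{5}$$

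Fix $v\in V(L)$ and consider the bipartite graph between $A(L-v)$ and the components of $D(L-v)$. A set of flat components with neighborhood $Z'$ in this graph has at most $|Z'|$ members, by (5) with $Z=Z'\cup\{v\}$. So some matching in this graph covers all flat components. Augment it to a maximum matching, which also covers $A(L-v)$ by Theorem 2.1. It follows that $V(L)\setminus\{v\}$ can be partitioned into a set with a perfect matching and at most $s$ non-flat factor-critical subgraphs.

For every $v$ and each of these subgraphs $K$, choose a cycle in $J_K$ with nontrivial word $g$, and list $g,g^2,\dots,g^s$. Next change the basis of $\Gamma$. In each cycle of each $\pi_j$ with $j>i$, replace one arc by the product of all the arcs of the cycle in order. These cycles share no arcs, so the result is a basis, and word lengths grow by a factor of at most $s$. Apply Lemma 2.4, and use $\rho$ as the voltages of $X_1$. Property (4) holds because the walks in question have trivial words.

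Let $d$ be the degree of $X_1$. Each $\rho(g)$ has order greater than $s$, so each chosen $K$ lifts to at most $d/(s+1)$ components. By Lemma 2.3 each of them has deficiency at most 1. Thus the lift of $L-v$ has deficiency at most $sd/(s+1)<d$, for every $v$. By Lemma 2.3 again, the lift of $L$ is tame.

The lift $S_1$ of $S$ is therefore a barrier of $H_1$, matched into copies of flat components. These copies split in all later steps, and tameness is preserved by Lemma 2.3. Consequently *the lift $S_t$ of $S$ is a barrier of $H_t$ for $t=1,2,3,4$.*

By our choice of basis, this step multiplies the length of each cycle of $\pi_j$, $j\ge i$, by 1 or by the prime $q>3$. Each $i$-cell of $X_1$ covers an $i$-cell of $X$ with degree 1 or $q$. This degree is odd, so the cells over a live cell are live. Hence $X_1$ is $i$-ready.

*Separation.* Let $Y$ be the graph whose vertices are the $i$-cells of $X_1$ and whose edges are its high arcs. Words now lie in the free group $\Gamma'$ on these arcs, and all other arcs are ignored. We build a new list by examining each odd component $K$ of $H_1-S_1$. Here $J_K$ refers to the lifted query.

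Say that $K$ has *type I* if every closed walk in $J_K$ has trivial word. In that case fix a root in $J_K$. For each vertex $u$ of $J_K$, let $g_u$ be the word of any walk from the root to $u$, and let $c_u$ be the cell under $u$. Note that $g_u$ determines $c_u$. List the nontrivial elements among

$$g_ug_{u'}^{-1}\quad(c_u=c_{u'})\qquad\text{and}\qquad g_u\,e\,g_{u'}^{-1}\quad(e\text{ a high arc from }c_u\text{ to }c_{u'}).$$

Otherwise $K$ has *type II*. Choose a cycle of $J_K$ with nontrivial word. This word is conjugate to $z^a$, where $1\le a\le s$ and $z=e_1\cdots e_\ell$ is cyclically reduced and not a proper power. The word $z$ describes a closed walk in $Y$. Put $z_t=e_1\cdots e_t$ for $0\le t<\ell$.

For $t\neq t'$ the element $z_tz_{t'}^{-1}$ is not a power of $z$, since $z^bz_{t'}$ is reduced of length $b\ell+t'$ for $b\ge0$, and likewise with $t$ and $t'$ exchanged. The centralizer of $z$ in $\Gamma'$ is $\langle z\rangle$, so the commutator of $z_tz_{t'}^{-1}$ and $z$ is nontrivial. List all these commutators.

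Change the basis as before and apply Lemma 2.4 to obtain the voltages $\rho$ of $X_2$. This is an $i$-cover, and its $i$-cells are the pairs $(c,g)$. Let $Y_2$ be the corresponding cover of $Y$.

A type I component splits, and each copy lies over a set of cells $\{(c_u,g\rho(g_u))\}_u$ for some fixed $g$. By the first kind of listed word, these cells correspond bijectively to the elements $g_u$. By the second kind, a lift of a high arc $e$ joins the cells of $u$ and $u'$ only if $g_ue=g_{u'}$. So these cells and their high arcs form a connected subgraph of the Cayley graph of $\Gamma'$, which is a tree. Thus every copy of a type I component lies over an $i$-tree.

For a type II component, let $o$ be the order of $\rho(z)$. The elements $\rho(z^bz_t)$, with $0\le b<o$ and $0\le t<\ell$, are distinct. Indeed, an equality with $t\ne t'$ would make $\rho(z_tz_{t'}^{-1})$ commute with $\rho(z)$. So every lift of $z^o$ to $Y_2$ is a cycle, with no repeated vertex or arc.

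Now traverse the chosen cycle of $J_K$ exactly $o$ times and lift it. In every component over $J_K$ this gives a closed walk whose image in $Y_2$, after backtracking is cancelled cyclically, goes $a$ times around a cycle. Designate one such walk in each component.

*Parity Cancellation.* Let $P$ be the least power of 2 greater than $s^2$. Give the high arcs of $X_2$ independent uniform voltages in $\mathbb Z_P$, and give all other arcs voltage 0. The voltage of a designated walk is $a$ times a uniform element, so it is zero with probability at most $a/P<1/s$. There are at most $s$ designated walks. We may therefore fix the voltages so that none of these walks has voltage zero. This defines the $i$-cover $X_3$.

Nonzero elements of $\mathbb Z_P$ have even order. So every component of $H_3-S_3$ over a type II component has an even number of vertices. The same holds over the even components of $H_1-S_1$. Hence every odd component of $H_3-S_3$ is a copy of a type I component and lies over an $i$-tree.

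The last two steps are $i$-covers, so they satisfy (4) and preserve live $i$-cells. They multiply cycle lengths only by a prime greater than 3 and by powers of 2. Thus $X_3$ is $i$-ready.

*Untwisting.* Let $c$ be a live $i$-cell of $X_3$. It contains a cycle of $\pi_i$, so it is twisted and hence charged. Let $c^+$ be the $(i+1)$-cell containing it. If $c^+$ is live, put $X_4=X_3$.

Otherwise $c^+$ contains an even number $b$ of charged $i$-cells. Define $X_4$ by putting voltage $1\in\mathbb Z_3$ on every arc of color $i$ in $c$, and 0 on all other arcs. This satisfies (4). The lift of $c$ is connected because $c$ is twisted. It is not twisted, because its closed walks have $i$-winding divisible by 3. All other $i$-cells split. The lift of $c^+$ is therefore a single cell containing $3(b-1)$ charged $i$-cells, so it is live. The lengths of the cycles of $\pi_j$, $j>i$, do not change.

In both cases $X_4$ is $(i+1)$-ready. In the second case an $i$-tree that avoids $c$ lifts to three $i$-trees. One that contains $c$ lifts to three copies of a tree glued at one cell, which is again an $i$-tree. Every odd component of $H_4-S_4$ lies over an odd component of $H_3-S_3$, and hence over an $i$-tree of $X_4$. Since $S_4$ is a barrier, (1) shows that $H_4$ is $i$-confined. ∎

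### 4.2. The Lower Bounds

Consider a $k$-liftable reduction that never uses more than $N-1$ rounds. By inserting empty queries before the output, we may assume that it always uses exactly $N-1$.

*Initialization.* Apply Lemma 2.4 to the free group on $a_1,\dots,a_N$, listing all nontrivial reduced words of length at most $\log_2k$. Let $X^{(0)}$ have the elements of $\mathrm{SL}_2(\mathbb F_q)$ as sites, with $\pi_j(g)=g\rho(a_j)$. Every cycle of every $\pi_j$ has length $q$, so $X^{(0)}$ is 1-ready. Moreover $|G(X^{(0)})|\le k^{O(N)}$.

The girth of $X^{(0)}$, and of all its covers, exceeds $\log_2k\ge2$. So these frames are simple, and their short closed walks cancel completely by backtracking. Condition (i) therefore holds for every cover used below.

*Iteration.* For $i=0,\dots,N-1$ we construct an $(i+1)$-ready frame $X^{(i)}$ and an execution on $G(X^{(i)})$ whose $j$th query is $j$-confined for every $j\le i$. For $i=0$ any execution will do.

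Given $X^{(i-1)}$, apply Lemma 4.1 to the $i$th query of its execution to obtain $X^{(i)}$. This is a $j$-cover for every $j<i$. By (3) it is faithful to the first $i-1$ rounds, whose queries remain confined. Property 2.5 now provides an execution on $G(X^{(i)})$ that begins with the lifts of those rounds and the lift of the $i$th query. That query is $i$-confined, as required.

*Termination.* The frame $X^{(N-1)}$ has a live $N$-cell. Take the cover given by Lemma 3.2. By (3) it is faithful to all $N-1$ rounds. So some execution on it outputs twice the previous output, whereas the optimum is twice the previous optimum plus one.

Each iteration raises the bound $k|G(X^{(i)})|$ to at most a fixed power. Hence all the graphs used have size at most $k^{C^N}$ for an absolute constant $C$. This proves the main theorem.

**Theorem 4.2.** *There is a constant $C$ such that the following holds whenever $N\ge1$, $k\ge4$, and $n\ge k^{C^N}$. For every $k$-liftable reduction with at most $N-1$ rounds there are an input $G$, an execution on $G$, and a degree-2 cover $\tilde G$ with at most $k^{C^N}$ vertices, faithful to all its rounds, such that*

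$$\mu(\tilde G)=2\mu(G)+1.$$

*Consequently the minimum number of rounds of a correct $k$-liftable reduction from MWM to MCM on general graphs is exactly $N$.*

We next consider reductions that lower the weights without removing them. A *gadget construction of blowup $k$* assigns to each input $G$ a loopless weighted graph $H=J/F$, where $J$ projects to $G$, $F$ is a forest, and $|J|\le k|G|$. It may make arbitrary choices, such as orienting the edges. We require that it *commute with covers*: for every cover $\tilde G$ satisfying (i), the lift of a possible outcome on $G$ is a possible outcome on $\tilde G$. Unfolding and the usual vertex and edge substitutions are of this kind.

Suppose the weights of $H$ are always integers in $\{0,\dots,N-1\}$. Build $H$, run the reduction of [1] on it for $N-1$ rounds, and output $\mu(H)$. Its queries are minors of $J$, so they are queries over $G$ of blowup at most $k$. If a footprint in $G$ splits, then so does the corresponding footprint in $H$. By Lemma 2.6 the whole procedure is $k$-liftable, and $\mu(\tilde H)=2\mu(H)$ for the cover $\tilde G$ of Theorem 4.2. Comparing $\tilde G$ with two disjoint copies of $G$ gives the following.

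**Theorem 4.3.** *Let $N\ge2$ and $k\ge4$. Consider a gadget construction of blowup $k$ that commutes with covers and turns weights in $\{0,\dots,N\}$ into weights in $\{0,\dots,N-1\}$. There are inputs $G',G''$ with at most $k^{C^N}$ vertices, and outcomes $H',H''$ on them, such that*

$$\mu(H')=\mu(H'')\qquad\text{and}\qquad\mu(G')=\mu(G'')+1.$$

*Moreover $G'$ and $G''$ are degree-2 covers of one graph, and so are $H'$ and $H''$.*

The two inputs have equally many vertices of each degree and equally many edges of each weight, as do the two outcomes. So no formula in these counts and $\mu(H)$ can recover $\mu(G)$.

Finally we turn to perfect matchings. Liftability for MWPM is defined as before, with inputs restricted to graphs that have a perfect matching. Given $G$, form $G^*$ as follows. Delete the edges of weight zero, take two copies of the result, and join each vertex to its twin by an edge of weight zero. Then replace each copy of an edge $e$ by a path of $2w(e)-1$ edges with weights $1,0,1,\dots,0,1$.

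On such a path, a perfect matching uses either all the edges of weight 1, which cover both ends, or all the edges of weight 0, which cover neither. Hence the maximum weight of a perfect matching in $G^*$ is $2\mu(G)$.

We have $|G^*|\le8N|G|$. Sending each path vertex to the nearer end gives a projection to $G$, and the construction commutes with covers. Conditions (i) and (ii) for $G$ imply the same conditions for $G^*$. Thus a $k$-liftable reduction for MWPM on $n$ vertices yields an $8Nk$-liftable reduction for MWM on $\lfloor\sqrt{n/(8N)}\rfloor$ vertices, with the same number of rounds. After enlarging $C$, Theorem 4.2 applies to it whenever $n\ge k^{C^N}$. Taking the largest such $N$ gives our last theorem.

**Theorem 4.4.** *There is a constant $C$ such that, for $n\ge k\ge4$, every correct $k$-liftable reduction from MWPM with weights in $\{0,1\}$ to MCM needs at least $\lfloor\log_C\log_kn\rfloor$ rounds on general graphs with at most $n$ vertices. This is unbounded when $k=n^{o(1)}$, and it is $\Omega(\log\log n)$ when $k\le2^{(\log n)^{1-\epsilon}}$ for a fixed $\epsilon>0$.*

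## 5. Conclusion

Among liftable reductions with subpolynomial blowup, $N$ is the best bound on the number of rounds that depends on $N$ alone. For perfect matching no such bound exists. The obstruction comes from odd sets, since it persists when weighted bipartite matching is free.

Our bound on the size of the hard instances is doubly exponential in $N$. Are $N$ rounds still necessary when $N$ is as large as $\log n$? By Lemma 3.1, the instances also become easy once connected components can be computed. Does a linear lower bound hold for reductions that may compute components between rounds, or that may err with small probability?
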